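# RECURSIVE PREDICTION ERROR ESTIMATION WITHOUT JOINT STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerencsér's representation theorem for recursive estimators with resetting [9] assumes that the filters in the truncation domain are jointly stable. We ask what the recursive prediction error (RPE) method for ARMA processes does when they are only stable one by one. The answer depends on where the estimator is reset to. Theorem 3.1 concerns the implementation with scalar gradient filters. For every Gaussian MA($q$) process with $q\ge2$, and every sufficiently large truncation domain of the usual shape, there is an admissible reset point for which, with positive probability, resetting never stops and the prediction error grows like $\sqrt n$. This can happen even when the estimator is reset to the true parameter and the true Hessian. Theorem 5.1 shows that no joint stability is needed if the moving average polynomial is reset to $1$, or if the filters are cleared at each reset. The moment bounds, the representation with residual of order $\log N/N$ and the regret formula then hold on an arbitrary compact truncation domain with an admissible reset point.

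Keywords: recursive estimation; resetting; joint stability; bursting; strong approximation; adaptive prediction.

## 1 Introduction

The objective of this paper is to decide whether joint stability is a real requirement of recursive identification or an artefact of its analysis.

The RPE method feeds its current estimate into the filters that produce the next correction. To keep these filters stable, the estimate is sent back to a fixed point $\xi$ whenever it tries to leave a compact set $D_0$. For this algorithm Gerencsér proved moment bounds, a martingale representation of the error, and a pathwise formula for the cumulative regret; see [7, 8] and Theorems 2.3, 2.4 and 2.8 of [9]. These results assume that the state matrices of all filters in $D_0$ have a common quadratic Lyapunov function. In [10] this is relaxed to a joint spectral radius below one, an assumption which the authors still call restrictive.

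It is indeed restrictive. The polynomials $z^2\pm z+1/2$ have zeros of modulus about $0.71$, but the product of their companion matrices has the eigenvalue $-1-\sqrt3/2$. No truncation domain containing both is covered.

This does not by itself show that the algorithm can fail, because the algorithm does not switch arbitrarily. While its signals are bounded, its steps are of order $1/n$. While they are very large, its steps are rejected and the filters stay at the stable point $\xi$. The *question* is what happens in between, when the signals are of order $\sqrt n$ and the steps are of order one. Can the algorithm itself generate a destabilizing switching sequence and keep it up forever? We have not found this question in the literature.

Our *first main result*, Theorem 3.1, is that it can. The estimator pumps its own filters by parametric resonance, and the boundary of $D_0$ acts as a relay that holds the amplitude at order $\sqrt n$. The cumulative regret is then of order $N^2$ instead of $\log N$. For MA(2) processes, joint stability is the only hypothesis of Theorem 2.3 of [9] that the examples violate.

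Our *second main result*, Theorem 5.1, removes joint stability by a choice that costs nothing: reset the moving average polynomial to $1$. Alternatively, keep any admissible reset point and clear the filters at each reset. The key observation is that the bound on the estimated Hessian, which is already part of the algorithm, limits the energy of the gradient between two resets.

*Earlier work* avoids joint stability by adding to the algorithm or to the assumptions. In [4] the process is stopped when an increment is too large. In [2] the increments are monitored, and both the parameter and the state are re-initialized. Lai and Ying [12] monitor the recursion by an auxiliary consistent estimator, and [9] suggests a parameter-dependent change of realization. Ljung [13] assumes a boundedness condition on the trajectory. The results of [17] for a gradient version, and of [5] for MA(1) models, concern trajectories that stay in a compact set. The negative results closest in spirit are deterministic: bursting for lack of excitation [1], and the counterexample of [15] for adaptive pole placement.

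## 2 The RPE method. Basic notions and conditions

Let $(y_n)$, $n\in\mathbb Z$, be the wide-sense stationary solution of $B^*y=C^*e$. Here $B^*$ and $C^*$ are polynomials in the backward shift with constant term $1$, of degrees $p\ge0$ and $q\ge1$. The letter $K$ denotes non-random constants that may change from line to line.

**Definition 2.1** *We write $Z_n=O_M(a_n)$ if $\sup_n \mathrm E|Z_n/a_n|^m<\infty$ for every $m\ge1$. Events $\Omega_n$ have overwhelming probability if $1-\Pr(\Omega_n)=O(n^{-m})$ for every $m$.*

**Condition 2.1** *$B^*$ and $C^*$ are stable and coprime, and have exact degrees $p$ and $q$.*

**Condition 2.2** *$(e_n)$ is adapted to a filtration $(\mathcal F_n)$, and $e_n=O_M(1)$. Moreover $\mathrm E(e_n|\mathcal F_{n-1})=0$ and $\mathrm E(e_n^2|\mathcal F_{n-1})=\sigma^2>0$.*

Let $\theta=(b_1,\dots,b_p,c_1,\dots,c_q)^T$, and let $D_\theta$ be the set of $\theta$ whose polynomial $C$ is stable. Let $D$ be the set of pairs $x=(\theta,R)$ with $\theta\in D_\theta$ and $R$ symmetric positive definite of order $p+q$. Fix a compact set $D_0\subset D$ and a reset point $\xi=(\theta_0,R_0)\in\operatorname{int}D_0$.

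The on-line prediction error is
$$\varepsilon_n=y_n-\varphi_n^T\theta_{n-1},\qquad \varphi_n=(-y_{n-1},\dots,-y_{n-p},\varepsilon_{n-1},\dots,\varepsilon_{n-q})^T. \tag{2.1}$$
Its negative gradient $\psi_n$ is commonly computed in one of two ways. In both, the $c_j$ are taken from $\theta_{n-1}$. The *scalar form* filters two signals and uses their lags, cf. [14]:
$$\zeta_n=-y_{n-1}-\sum_{j=1}^qc_j\zeta_{n-j},\qquad \chi_n=\varepsilon_{n-1}-\sum_{j=1}^qc_j\chi_{n-j}, \tag{2.2}$$
$$\psi_n=(\zeta_n,\dots,\zeta_{n-p+1},\chi_n,\dots,\chi_{n-q+1})^T .$$
The *vector form*, used in [10], is $\psi_n=\varphi_n-\sum_jc_j\psi_{n-j}$. Its component number $p+1$ satisfies the second equation of (2.2) and will also be called $\chi_n$. All filter outputs are zero for $n\le0$.

**Algorithm RPE.** Put $x_0=\xi$. For $n\ge1$ form the *proposal* $x_{n-}=(\theta_{n-},R_{n-})$, where
$$\theta_{n-}=\theta_{n-1}+\frac1nR_{n-1}^{-1}\psi_n\varepsilon_n,\qquad R_{n-}=R_{n-1}+\frac1n(\psi_n\psi_n^T-R_{n-1}). \tag{2.3}$$
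If $x_{n-}\in\operatorname{int}D_0$, step $n$ is *accepted* and $x_n=x_{n-}$. Otherwise step $n$ is a *reset* and $x_n=\xi$.

For frozen $\theta$ both forms give the same stationary signals $\bar\varepsilon_n(\theta)$ and $\bar\psi_n(\theta)=-\partial\bar\varepsilon_n/\partial\theta$. Put
$$W(\theta)=\tfrac12\mathrm E\,\bar\varepsilon_n^2(\theta),\qquad R^*(\theta)=\mathrm E\,\bar\psi_n(\theta)\bar\psi_n(\theta)^T,$$
and write $R^*=R^*(\theta^*)$, $x^*=(\theta^*,R^*)$ and $\psi_n^*=\bar\psi_n(\theta^*)$. We use the classical facts that $W_{\theta\theta}(\theta^*)=R^*$ is positive definite, and that $\theta^*$ is the only zero of the gradient $W_\theta$ in $D_\theta$; see [3] and Section 2 of [9]. The associated ODE is
$$\dot x=G(x),\qquad G(\theta,R)=\big(-R^{-1}W_\theta(\theta),\ R^*(\theta)-R\big). \tag{2.4}$$

**Condition 2.3** *The reset point is admissible: $x^*\in\operatorname{int}D_0$, and the solution of (2.4) starting from $\xi$ stays in $\operatorname{int}D_0$.*

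For moving averages this only requires $D_0$ to be large.

**Lemma 2.1** *Let $p=0$ and $\theta_0\in D_\theta$. The set $\mathcal S=\{\theta\in D_\theta: W(\theta)\le W(\theta_0)\}$ is compact, and $R^*(\mathcal S)$ is a compact set of positive definite matrices. Let $D_0=D_{\theta0}\times D_{R0}$ with $D_{R0}$ convex. If $\mathcal S\subset\operatorname{int}D_{\theta0}$ and $\{R_0\}\cup R^*(\mathcal S)\subset\operatorname{int}D_{R0}$, then $\xi$ is admissible.*

**Proof:** Up to a constant factor, $W$ is the integral of $|C^*/C|^2$ over the unit circle. By Fatou's lemma it tends to infinity at the boundary of the bounded set $D_\theta$. The matrix $R^*(\theta)$ is a Toeplitz matrix with a positive spectral density. Finally, $\theta^*\in\mathcal S$, the function $W$ does not increase along (2.4), and $R$ stays in the convex hull of $R_0$ and $R^*(\mathcal S)$. ∎

*Discussion of the conditions.* Condition 2.3 is part (ii) of Condition 2.3 of [9]. Part (i) there asks for a compact convex subset of $D$ containing all trajectories that start in $D_0$, whose own trajectories stay in $D$. For $p=0$ and $q=2$ this follows from the proof above, since $D$ is convex. We do not assume part (i). Nor do we assume the mixing and exponential moment conditions of [9].

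## 3 Resetting can sustain a burst

**Definition 3.1** *A trajectory bursts if $(\theta_n)$ does not converge and there are $0<k_1<k_2$ such that, for all large $n$, one of the steps $n,n+1$ is a reset and $k_1\sqrt n\le|\varepsilon_n|\le k_2\sqrt n$.*

**Theorem 3.1** *Let $p=0$, let $(e_n)$ be i.i.d. Gaussian, and consider Algorithm RPE in scalar form.*

*(i) For each $q\ge2$ there is a $\theta_0\in D_\theta$ with the following property. For every true system there are a compact set $\mathcal K\subset D_\theta$ and a number $r_0$ such that, whenever*
$$D_0=D_{\theta0}\times\{r^{-1}I\le R\le rI\},\qquad D_{\theta0}\supset\mathcal K,\quad r\ge r_0,$$
*there is an $R_0$ for which $\xi=(\theta_0,R_0)$ is admissible and the algorithm bursts with positive probability.*

*(ii) For $q=2$ there are a true system and a rectangle $D_{\theta0}\subset D_\theta$ centred at $\theta^*$ such that, with*
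$$D_0=D_{\theta0}\times\{R^*/2\le R\le10R^*\},\qquad \xi=(\theta^*,R^*),$$
*the algorithm bursts with positive probability.*

*Discussion of the result.* The algorithm starts at time $1$ with empty filters, so no special initial state is assumed. On a burst, $\sum_{n\le N}(\varepsilon_n^2-e_n^2)$ is almost surely of order $N^2$. In (ii) this happens although at least every second estimate is exactly right. The restriction $q\ge2$ is necessary, since joint stability is automatic for $q=1$.

The RPE method is a Djereveckii–Fradkov–Ljung scheme with a field of the type (3.47) of [9]. Hence, for such schemes, joint stability cannot be weakened to stability of each state matrix.

**Proof of Theorem 3.1:** In both parts we take
$$\theta_0=(a,\,1-2a,\,0,\dots,0)^T$$
with a small $a>0$. This filter is a lightly damped oscillator of period close to $4$. We shall see that two steps of the algorithm amount to one Euler step, of length $a$, of a relay system in $\mathbb R^4$.

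*The relay system.* Let $P$ be a positive definite $2\times2$ matrix. For $X=(u,v,s,t)$ put
$$\omega=(s,t)^T,\qquad \omega^\perp=(-t,s)^T,\qquad (\alpha,\beta)^T=uP\omega,\qquad h=\beta-2,$$
and define the vector fields
$$f=(-2u-v,\ \ u-2v,\ \ v-t-2s,\ \ s-u-2t),\qquad g=(0,\ \ \alpha u+\beta v,\ \ 0,\ \ \alpha s+\beta t).$$
For the two parts of the theorem we use the data
$$\text{(i)}\quad P=\begin{pmatrix}3&3\\3&5\end{pmatrix}^{-1},\ \ X^\circ=(1,-2,-2,2);\qquad\quad \text{(ii)}\quad P=\tfrac53I,\ \ X^\circ=(1,-2,-\tfrac85,\tfrac65).$$
In both cases we have, at $X^\circ$,
$$(\alpha,\beta)=(-\tfrac83,2),\qquad h=0,\qquad f+\tfrac34g=0.$$
Write $L_f$ for differentiation along $f$. Since $L_gh=u^2P_{22}\,\omega^TP\omega>0$ at $X^\circ$, we get near $X^\circ$
$$L_fh<0<L_fh+L_gh. \tag{3.1}$$
Thus, with $\bar d=-L_fh/L_gh$, the field $f+\bar dg$ is tangent to $\{h=0\}$ and vanishes at $X^\circ$. It is the sliding field of relay control theory [18]. By Lemma 6.2 of the Appendix, the eigenvalues of its linearization at $X^\circ$ have negative real parts.

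**Lemma 3.1** *There are arbitrarily small compact neighbourhoods $\mathcal T$ of $X^\circ$, each with a $\delta\in(0,1)$, such that the following holds for every $K$ and all sufficiently small $a$. Let $X\in\mathcal T$ and $d\in\{0,1\}$, with*
$$d=1\ \text{ if }\ h(X)\le-\delta,\qquad d=0\ \text{ if }\ h(X)\ge\delta, \tag{3.2}$$
*and let*
$$|X^+-X-a(f+dg)(X)|\le Ka^2. \tag{3.3}$$
*Then $X^+\in\mathcal T$. In an infinite sequence of such steps, $d=1$ occurs infinitely often.*

**Proof:** Near $X^\circ$, each orbit of $g$ meets $\{h=0\}$ once, transversally. Let $z(X)\in\mathbb R^3$ be coordinates of the meeting point, with $z(X^\circ)=0$. Then $(z,h)$ are smooth local coordinates and $L_gz=0$.

Put $F(z,h)=L_fz$. Then $F(\cdot,0)$ is the sliding field. By Lyapunov's theorem, after a linear change of $z$ we have near the origin
$$z^TF(z,h)\le-2k|z|^2+K_0|z||h|$$
with some $k,K_0>0$. For small $\eta$ put $\delta=k\eta/(4K_0)$ and $\mathcal T=\{|z|\le\eta,\ |h|\le2\delta\}$. From (3.3),
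$$z^+=z+aF(z,h)+O(a^2),\qquad h^+=h+a(L_fh+dL_gh)+O(a^2).$$
Let $a$ be small. If $|z|\ge\eta/2$, then $z^TF\le-k|z|^2$, so $|z^+|\le|z|$. If $|z|<\eta/2$, then $|z^+|\le\eta$. Similarly, if $|h|\ge\delta$, then (3.1) and (3.2) give $|h^+|\le|h|$, and otherwise $|h^+|\le2\delta$.

Finally, each step with $d=0$ lowers $h$ by at least a fixed amount, so such steps cannot follow each other forever. ∎

*The choice of $R_0$ and $D_0$.* Let $Q$ be the $q\times2$ matrix with
$$Q(s,t)^T=(s,t,-s,-t,s,t,\dots)^T,$$
and let $\Pi$ be the orthogonal projection onto the complement of its range. For $q=2$ we have $Q=I$ and $\Pi=0$.

In case (i) we have, at $X^\circ$,
$$M_1:=P^{-1}+\omega\omega^T=\begin{pmatrix}7&-1\\-1&9\end{pmatrix},\qquad M_2:=P^{-1}+\omega^\perp(\omega^{\perp})^T=\begin{pmatrix}7&7\\7&9\end{pmatrix}.$$
Let $\ell_i$ be the largest eigenvalue of $QM_iQ^T$. It is also the largest eigenvalue of $(Q^TQ)^{1/2}M_i(Q^TQ)^{1/2}$. The matrix $Q^TQ\ge I$ is diagonal, and $M_1$ and $M_2$ differ only off the diagonal, so $1<\ell_1<\ell_2$. Put
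$$R_0=\gamma^2(QP^{-1}Q^T+\Pi),\qquad \gamma^2=2r/(\ell_1+\ell_2).$$
Then $\gamma^2\ell_1<r<\gamma^2\ell_2$. For large $r$ we also have $2r^{-1}I<R_0<rI$.

In case (ii) take $\theta^*=\theta_0$ and
$$D_{\theta0}=\{|c_1-a|\le3a,\ \ |c_2-(1-2a)|\le(2-\delta/2)a\}.$$
For small $a$ this rectangle lies in the stability triangle $|c_1|<1+c_2<2$. The matrix $R^*$ is the covariance matrix of two consecutive values of $e/C^*$, whose correlation is $-a/(2-2a)$. Thus $R_0=R^*=\gamma^2(P^{-1}+O(a))$, with $\gamma^2=\frac53R^*_{11}$.

In both cases
$$\gamma^2R_0^{-1}=O(1),\qquad \gamma^2Q^TR_0^{-1}Q=P+O(a). \tag{3.4}$$
Here and below the constants in $O(\cdot)$ do not depend on $a$, $\gamma$, $n$ or $D_0$.

It remains to choose $\mathcal K$ in case (i). Let $\theta=\theta_0+a\Delta$ with $\Delta$ bounded. Then $z^q+c_1z^{q-1}+\dots+c_q$ is a perturbation of $z^{q-2}(z^2+1)$. It has $q-2$ zeros near $0$. A first-order expansion at the simple zeros $\pm i$ shows that the other two have modulus
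$$1+\tfrac a2\big((Q^T\Delta)_2-2\big)+O(a^2). \tag{3.5}$$
Let $K_2$ be a bound for $|u\gamma^2R_0^{-1}Q\omega|+1$ on $\mathcal T$. For small $a$, (3.5) shows that the compact set
$$\{\theta_0+a\Delta:\ |\Delta|\le K_2,\ (Q^T\Delta)_2\le2-\delta/2\}$$
lies in $D_\theta$. Let $\mathcal K\subset D_\theta$ be a compact neighbourhood of this set and of $\mathcal S$. By Lemma 2.1, $\xi$ is admissible for large $r$.

*Two steps of the algorithm.* Put $K_1=10+\sup_{\mathcal T}(|f|+|g|)$. Say that the algorithm is *trapped at time $n$* if $x_{n-1}=\xi$ and if, with a common sign, the vectors
$$\pm\frac{(\varepsilon_n,\dots,\varepsilon_{n-q+1})^T}{a\gamma\sqrt n},\qquad \pm\frac{\psi_n}{\gamma\sqrt n} \tag{3.6}$$
have the following two properties.

- They begin with $(u,v)$ and $(s,t)$ respectively, where $X=(u,v,s,t)\in\mathcal T$.
- In each of them, entries two places apart have a sum of modulus at most $K_1a$.

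The vectors (3.6) then equal $Q(u,v)^T+O(a)$ and $Q\omega+O(a)$.

**Lemma 3.2** *Choose first $\mathcal T$ and then $a$ sufficiently small. Let $n\ge a^{-2}$ and $|y_{n+1}|,|y_{n+2}|\le a^3\gamma\sqrt n$. If the algorithm is trapped at time $n$, then step $n+1$ is a reset and the algorithm is trapped at time $n+2$.*

**Proof:** Changing the sign of all signals does not affect (2.3), so we take the sign $+$. By (3.4),
$$\theta_{n-}=\theta_0+a\Delta,\qquad |\Delta|<K_2,\qquad Q^T\Delta=(\alpha,\beta)^T+O(a),$$
$$R_{n-}=R_0+\gamma^2\big(Q\omega\omega^TQ^T+O(a)\big).$$
The matrix $R_{n-}$ is strictly within its bounds. In case (i) this follows from $\gamma^2\ell_1<r$. In case (ii) the eigenvalues of $\gamma^{-2}R_{n-}$ are close to $3/5$ and $23/5$, while the bounds are close to $3/10$ and $6$.

Put $d=1$ if step $n$ is accepted and $d=0$ otherwise. Then (3.2) holds. In case (i) this follows from (3.5) and the choice of $\mathcal K$. In case (ii) it follows from the shape of the rectangle, since $|\alpha|$ is close to $8/3<3$.

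Now $\theta_n=\theta_0+ad\Delta$. By (2.1) and (2.2),
$$\begin{aligned}
v_1:=-\frac{\varepsilon_{n+1}}{a\gamma\sqrt n}&=v+a\big(u-2v+d(\alpha u+\beta v)\big)+O(a^2),\\
t_1:=-\frac{\chi_{n+1}}{\gamma\sqrt n}&=t+a\big(s-u-2t+d(\alpha s+\beta t)\big)+O(a^2).
\end{aligned}$$
In particular $\psi_{n+1}=\gamma\sqrt n\,(Q\omega^\perp+O(a))$.

The next proposal lies outside $D_0$ for either value of $d$. In case (i),
$$R_{(n+1)-}\ge R_0+\gamma^2\big(Q\omega^\perp(\omega^\perp)^TQ^T+O(a)\big),$$
and the largest eigenvalue on the right is close to $\gamma^2\ell_2>r$. In case (ii), $R_n=\gamma^2(\frac35I+d\omega\omega^T+O(a))$ and $\omega^T\omega^\perp=0$, so
$$\theta_{(n+1)-}=\theta_0+a\big(d(\alpha,\beta)^T-\tfrac53v\,\omega^\perp+O(a)\big).$$
The second coordinate in the bracket is close to $2d-16/3<-3$.

Hence $x_{n+1}=\xi$, and
$$-\frac{\varepsilon_{n+2}}{a\gamma\sqrt n}=u+a(-2u-v_1)+O(a^2),\qquad -\frac{\chi_{n+2}}{\gamma\sqrt n}=s+a(v_1-t_1-2s).$$
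Form (3.6) at time $n+2$ with the sign $-$. Since $\sqrt{n/(n+2)}=1+O(a^2)$, the new point $X^+$ satisfies (3.3). By Lemma 3.1, $X^+\in\mathcal T$. The old sums of entries two places apart have not increased in modulus. The new ones are components of $X^+-X+O(a^2)$, so they are at most $K_1a$. ∎

*Reaching the trap.* Fix $n_0\ge\max(a^{-2},q+3)$. We construct data $y_1^\circ,\dots,y^\circ_{n_0}$ for which all steps before $n_0$ are resets. In that situation
$$\varepsilon_{k-1}=\chi_k+a\chi_{k-1}+(1-2a)\chi_{k-2},\qquad y_k=\varepsilon_k+a\varepsilon_{k-1}+(1-2a)\varepsilon_{k-2}. \tag{3.7}$$
Prescribe
$$(\varepsilon_{n_0},\dots,\varepsilon_{n_0-q+1})^T=a\gamma\sqrt{n_0}\,Q(1,-2)^T,\qquad (\chi_{n_0},\chi_{n_0-1})^T=\gamma\sqrt{n_0}\,\omega(X^\circ).$$
Solving (3.7) backwards gives $\chi_{n_0-2},\dots,\chi_{n_0-q}$, with $|\chi_k+\chi_{k-2}|\le9a\gamma\sqrt{n_0}$ in this range. Give $\chi_2,\dots,\chi_{n_0-q-1}$ a very large common value. Define the remaining $\varepsilon_k$, and the $y_k^\circ$, by (3.7).

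We check that every proposal before $n_0$ lies outside $D_0$.

- At step $1$ we have $R_{1-}=\psi_1\psi_1^T=0$.
- For $2\le k\le n_0-2$, the vector $\psi_k$ has a very large entry, so $R_{k-}$ is too large.
- At step $n_0-1$ the normalized signals agree, up to sign and $O(a)$, with those of step $n+1$ in Lemma 3.2 for $X=X^\circ$ and $d=0$.

Thus the algorithm is trapped at time $n_0$, with $X=X^\circ$. All these conditions are open, so the same is true for all data near $y^\circ$.

*Positive probability.* Extend $y^\circ$ by zero after $n_0$. Solve $C^*e^\circ=y^\circ$ with $e^\circ_k=0$ for $k\le0$; then $e_k^\circ\to0$. Put $\kappa=a^3\gamma/(2\sum_{j=0}^q|c_j^*|)$, and choose $n_1>n_0$ so that $|e_k^\circ|<\kappa\sqrt k$ for $k>n_1-q$.

Consider the event that $(e_{1-q},\dots,e_{n_1})$ is sufficiently close to the corresponding part of $e^\circ$, and that $|e_k|\le\kappa\sqrt k$ for all $k>n_1$. It has positive probability, by independence and because $\sum_k\Pr(|e_k|>\kappa\sqrt k)<\infty$.

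On this event the algorithm is trapped at time $n_0$, and $|y_k|\le a^3\gamma\sqrt k/2$ for $k>n_0$. By Lemma 3.2 it is trapped at all times $n_0+2j$. Since $u$ and $v$ stay close to $1$ and $-2$, the bounds on $|\varepsilon_n|$ follow. By Lemma 3.1, infinitely many steps are accepted. Each moves $\theta$ away from $\theta_0$ by at least a fixed amount and is followed by a reset. Hence $(\theta_n)$ does not converge. ∎

## 4 Stability of the time-varying filters

We now give two ways of excluding bursts. To *clear* the filters means to replace all stored values of $\varepsilon$ and of the gradient filters by zero.

**Condition 4.1** *Either (a) the polynomial $C$ belonging to $\theta_0$ is $1$, or (b) the filters are cleared after each reset.*

Let $\phi_n$ collect the current and lagged values of $y$, $e$, $\varepsilon$ and the gradient filters at time $n$, before any clearing. Then
$$\phi_n=A_{n-1}\phi_{n-1}+\mathbf b\,e_n, \tag{4.1}$$
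where $\mathbf b$ is constant and $A_n=A(\theta_n)$. The matrix $A(\theta)$ is affine in $\theta$ and block triangular. Its non-zero eigenvalues are eigenvalues of the companion matrices of $B^*$ and $C$, so it is stable for $\theta\in D_\theta$.

If the filters are cleared at time $n$, then instead $A_n=A(\theta_0)J$, where $J$ keeps only the $y$ and $e$ components. This matrix is also stable. Thus all the $A_n$ lie in a fixed compact set of stable matrices.

**Theorem 4.1** *Assume Conditions 2.1, 2.2 and 4.1, and consider Algorithm RPE in either form. There are constants $K$ and $\lambda<1$ such that the events*
$$\Omega_n=\{\|A_{n-1}\cdots A_k\|\le K\lambda^{n-k}\ \text{ for all }0\le k<n\}$$
*have overwhelming probability. Consequently $\hat\phi_n:=\phi_n1_{\Omega_n}=O_M(1)$.*

*Discussion of the result.* In [9], joint stability serves to obtain this estimate for all sequences in $D_0$. Here it is obtained for the sequence that the algorithm actually produces. We do not assume that single steps are small. We show that their total length over $L$ steps is $O(\sqrt L)$, whatever the state of the filters.

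**Proof:** *The energy bound.* At an accepted step, (2.3) gives
$$|\psi_k|^2/k=\operatorname{Tr}R_k-\operatorname{Tr}R_{k-1}+\operatorname{Tr}R_{k-1}/k.$$
Hence, for any run $\mathcal I\subset[n,2n]$ of consecutive accepted steps,
$$\sum_{k\in\mathcal I}|\psi_k|^2/k\le K. \tag{4.2}$$
In particular, $|\psi_k|\le K\sqrt k$ at every accepted step.

*An a priori bound for the prediction error.* We claim that for $n>2q$
$$|\varepsilon_n|\le K(\sqrt n+Y_n),\qquad Y_n=\max\{|y_k|:\ n-2q-p\le k\le n\}. \tag{4.3}$$
By (2.1), it suffices to find a time in $[n-2q,n-1]$ at which the $q$ stored values of $\varepsilon$ are $O(\sqrt n)$.

If there is no reset in this interval, then $\chi_k=O(\sqrt n)$ throughout it. By (2.2), the values $\varepsilon_{n-q-1},\dots,\varepsilon_{n-2}$ are then $O(\sqrt n)$.

Otherwise let $j$ be the last reset in the interval. In case (b) the stored values vanish at time $j$. In case (a), if $j=n-1$, then $|\varepsilon_n|\le KY_n$ directly. If $j<n-1$, then step $j+1$ is accepted, so $\psi_{j+1}=O(\sqrt n)$. We conclude separately for the two forms.

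- In the vector form, $\psi_{j+1}=\varphi_{j+1}$, which contains the stored values.
- In the scalar form, $\chi_{k+1}=\varepsilon_k+O(\sqrt k)$ for every $k$. Indeed, the sum in (2.2) vanishes after a reset, and is at most $K|\psi_k|$ after an accepted step. So $\varepsilon_j,\dots,\varepsilon_{j-q+1}$ are again $O(\sqrt n)$.

This proves (4.3).

*Variation over a window.* Fix $L$ and let $n$ be large. Suppose that $|y_k|\le k^{1/4}$ for all $k\ge n/2$. Then $|\varepsilon_k|\le K\sqrt n$ for $n-q\le k\le n+L$. Let $j$ be the first reset in $[n,n+L]$, and put $j=n+L+1$ if there is none. By (4.2) and the Cauchy–Schwarz inequality,
$$\sum_{n<k<j}|\theta_k-\theta_{k-1}|\le K\sum_{n<k<j}\frac{|\psi_k|}{\sqrt k}\le K\sqrt L .$$

Now let $j<k\le n+L$. In case (a) put $\Delta_k=|\theta_k-\theta_0|$, so that $\Delta_j=0$. Since the $c$-part of $\theta_0$ is zero,
$$|\varepsilon_k|\le Kn^{1/4}+K\Delta_{k-1}\sqrt n .$$
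Whether step $k$ is accepted or not,
$$\Delta_k\le\Delta_{k-1}+K|\varepsilon_k|/\sqrt n\le K\Delta_{k-1}+Kn^{-1/4}.$$
Hence $\Delta_k\le K^Ln^{-1/4}$.

In case (b) we have $|\varepsilon_k|+|\psi_k|\le K^Ln^{1/4}$. The proposed increments are therefore at most $K^Ln^{-1/2}$. Since $\xi\in\operatorname{int}D_0$, for large $n$ there is no further reset in the window.

The jumps of $A_k$ at time $j$ contribute a bounded amount. Thus in both cases, for $n\ge n(L)$,
$$\sum_{k=n}^{n+L-1}\|A_{k+1}-A_k\|\le K\sqrt L,$$
with $K$ independent of $L$. By Lemma 6.1 we can fix $L$ so that $\|A_{n+L-1}\cdots A_n\|\le1/2$.

*Joining the windows.* Let $0<\kappa<1$. By Markov's inequality, with overwhelming probability $|y_k|\le k^{1/4}$ for all $k\ge\kappa n/2$. On this event, for large $n$,
$$\|A_{n-1}\cdots A_k\|\le K\lambda_1^{n-k}\qquad(\kappa n\le k<n),$$
with $\lambda_1=2^{-1/L}$. Let $\bar A\ge1$ bound all $\|A_k\|$. For $k<\kappa n$ the product has norm at most $K\lambda_1^{(1-\kappa)n}\bar A^{\kappa n}$. This is at most $K\lambda_1^{n/2}$ if $\kappa$ is small. The first claim follows with $\lambda=\lambda_1^{1/2}$.

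Finally, (4.1) gives $|\hat\phi_n|\le K(\lambda^n|\phi_0|+\sum_{k=1}^n\lambda^{n-k}|e_k|)=O_M(1)$. ∎

## 5 Strong approximation on an arbitrary truncation domain

**Theorem 5.1** *Let $D_0\subset D$ be any compact set. Assume Conditions 2.1–2.3 and 4.1, and consider Algorithm RPE in either form. Then the time of the last reset has finite moments of all orders, and*
$$x_N-x^*=O_M(N^{-1/2}), \tag{5.1}$$
$$\theta_N-\theta^*=(R^*)^{-1}\frac1N\sum_{n=1}^N\psi_n^*e_n+O_M\Big(\frac{\log N}N\Big), \tag{5.2}$$
$$\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N(\varepsilon_n^2-e_n^2)=\sigma^2(p+q)\quad\text{a.s.} \tag{5.3}$$

*Discussion of the result.* These are the conclusions of Theorems 2.3, 2.4 and 2.8 of [9]. By Lemma 2.1 they hold for every MA($q$) process with $\theta_0=0$, any $R_0$, and every sufficiently large $D_0$. In particular, in Theorem 3.1(i), with $\mathcal K$ and $r_0$ large enough, replacing $\theta_0$ by $0$ turns the failing algorithm into one that satisfies (5.1)–(5.3).

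Given Theorem 4.1, the proof uses known methods: the Poisson equation [4], the ODE method [13], and a recursion for a quadratic form as in [11]. We give the details because the theorems of [9] also assume joint stability, convexity and mixing.

**Proof:** *Decomposition of the noise.* Write (2.3) as $x_{n-}=x_{n-1}+H(\phi_n,x_{n-1})/n$. Here
$$H(\phi,x)=\mathcal L_x(\phi\phi^T)-(0,R),$$
with a linear map $\mathcal L_x$ depending smoothly on $x$. With $A=A(\theta)$, put $\Sigma=\sigma^2\sum_{j\ge0}A^j\mathbf b\mathbf b^T(A^j)^T$. Then $G(x)=\mathcal L_x(\Sigma)-(0,R)$. Define
$$w(\phi,x)=\sum_{j\ge1}\mathcal L_x\big(A^j(\phi\phi^T-\Sigma)(A^j)^T\big),$$
$$\mu(\phi,e,x)=H(\phi',x)-G(x)+w(\phi',x)-w(\phi,x),\qquad \phi'=A\phi+\mathbf be.$$
These are polynomials of degree at most two in $(\phi,e)$, with coefficients Lipschitz in $x\in D_0$. If $e$ has mean $0$ and variance $\sigma^2$, then $\mathrm E(\phi'\phi'^T-\Sigma)=A(\phi\phi^T-\Sigma)A^T$. Hence $\mu$ has mean zero.

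Let $\Gamma_n$ be the event that $\Omega_{n-1}$ and $\Omega_n$ occur and that steps $n-1$ and $n$ are accepted. Put
$$m_n=\mu(\hat\phi_{n-1},e_n,x_{n-1}),\qquad w_n=w(\hat\phi_n,x_n),\qquad r_n=1_{\Gamma_n}\big(w_n-w(\hat\phi_n,x_{n-1})\big).$$
Then $(m_n)$ is a martingale difference sequence, $m_n$ and $w_n$ are $O_M(1)$, and $r_n=O_M(1/n)$. On $\Gamma_n$,
$$x_n=x_{n-1}+\frac1n\big(G(x_{n-1})+u_n\big),\qquad u_n=m_n+w_{n-1}-w_n+r_n. \tag{5.4}$$

If $Z_j=O_M(1)$, then $\sup_{j\ge n}|Z_j|/j=O_M(n^{-1/2})$, as one sees by bounding the $m$-th power of the supremum by the sum. Combining this with summation by parts and the inequalities of Burkholder and Doob, we get
$$S_n:=\sup_{l\ge k\ge n}\Big|\sum_{j=k}^l\frac{u_j}j\Big|+\sup_{j\ge n}\frac{|H(\hat\phi_j,x_{j-1})|}j=O_M(n^{-1/2}). \tag{5.5}$$

**Lemma 5.1** *For every $\eta>0$, with overwhelming probability there is no reset from time $n$ on and $\sup_{j\ge n}|x_j-x^*|\le\eta$.*

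**Proof:** Let $\mathcal B_\eta$ be the closed ball of radius $\eta$ about $x^*$. We may assume $\mathcal B_\eta\subset\operatorname{int}D_0$. The Jacobian of $G$ at $x^*$ is block triangular with diagonal blocks $-I$. So there is an $\eta'>0$ such that solutions of (2.4) starting in $\mathcal B_{2\eta'}$ stay in $\mathcal B_{\eta/2}$.

Along (2.4) we have $\dot W=-W_\theta^TR^{-1}W_\theta$. Hence every solution that stays in $D_0$ converges to $x^*$. There is therefore a $T>0$ such that any solution lying in $D_0$ on $[0,t]$, with $t\ge T$, is in $\mathcal B_{\eta'/2}$ at time $t$. Otherwise a limit of solutions would stay in $D_0$ forever and, by stability, outside a neighbourhood of $x^*$.

Fix a small $\delta$ and let $n\ge1/\delta$. We work on the event $\{S_n\le\delta\}\cap\bigcap_{j\ge n}\Omega_j$, which has overwhelming probability. On it every proposed increment from time $n$ on is at most $\delta$.

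Consider a stretch $x_k,x_{k+1},\dots$ with $k\ge n$, stopped at time $\lceil e^Tk\rceil$ or just before the next reset. All its steps except possibly the first satisfy (5.4). By the Arzelà–Ascoli theorem there is a solution $z$ of (2.4), with values in $D_0$, such that $|x_j-z(\log(j/k))|=o(1)$ along the stretch. The $o(1)$ is uniform as $\delta\to0$. For small $\delta$ this has three consequences.

1. A stretch that is not interrupted by a reset ends in $\mathcal B_{\eta'}$.
2. A stretch starting at $\xi$ is not interrupted. Indeed, by Condition 2.3 and continuous dependence on the initial value, it keeps a fixed distance from $\partial D_0$.
3. A stretch starting in $\mathcal B_{\eta'}$ stays in $\mathcal B_\eta$ and is not interrupted.

By 1 and 2, the process reaches $\mathcal B_{\eta'}$ before time $e^{2T+2}n$. By 1 and 3, it then stays in $\mathcal B_\eta$ without resets. Changing $n$ by a constant factor preserves overwhelming probability. ∎

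The lemma gives the claim on the last reset. It also shows that the events $\Gamma_n$ have overwhelming probability.

*The rate of convergence.* Write $\tilde x=x-x^*=(\tilde\theta,\tilde R)$. Multiply (5.4) by $n$ and sum. The terms arising outside $\Gamma_n$ are $O_M(n^{-2})$, so
$$N\tilde x_N=\sum_{n=0}^{N-1}\big(\tilde x_n+G(x_n)\big)+\sum_{n=1}^Nm_n+O_M(\log N). \tag{5.6}$$
On $D_0$, the $\theta$-component of $\tilde x+G(x)$ is at most $K|\tilde\theta||\tilde x|$, and its $R$-component is at most $K|\tilde\theta|$.

Fix $m\ge 2$ and put $a_n=\mathrm E^{1/m}|\tilde\theta_n|^m$. Lemma 5.1 with $K\eta\le1/4$ gives
$$Na_N\le K'\sqrt N+\tfrac14\sum_{n=1}^{N-1}a_n .$$
By induction, $a_N\le2K'N^{-1/2}$. The $R$-component of (5.6) now gives $\tilde R_N=O_M(N^{-1/2})$. This proves (5.1).

*The representation.* Write $Z_n=\hat O(a_n)$ if $Z_n$ agrees with overwhelming probability with a process that is $O_M(a_n)$. We use the following rule. Suppose that $Z_n=\hat O(1)$, and that with overwhelming probability $Z_n$ satisfies a stable time-invariant linear recursion with input $\hat O(n^{-c})$, $c>0$. Then $Z_n=\hat O(n^{-c})$. Indeed, the modified processes satisfy the same recursion up to errors that are $O_M(n^{-k})$ for every $k$.

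Let $\phi_n^*$ be the stationary state for $\theta^*$. On $\Gamma_n$,
$$\phi_n-\phi_n^*=A(\theta^*)(\phi_{n-1}-\phi_{n-1}^*)+\big(A(\theta_{n-1})-A(\theta^*)\big)\phi_{n-1}.$$
So $\hat\phi_n-\phi^*_n=O_M(n^{-1/2})$. Put $m_n^*=\mu(\phi^*_{n-1},e_n,x^*)$ and $w_n^*=w(\phi_n^*,x^*)$. The martingale differences $m_n-m_n^*$ are $O_M(n^{-1/2})$, so their sum up to $N$ is $O_M(\sqrt{\log N})$. By the definition of $\mu$,
$$\big((R^*)^{-1}\psi_n^*e_n,\ \psi_n^*\psi_n^{*T}-R^*\big)=m_n^*+w^*_{n-1}-w_n^*. \tag{5.7}$$
By (5.1), the $\theta$-component of the first sum in (5.6) is $O_M(\log N)$. This proves (5.2).

*The regret.* The difference $\nu_n=\varepsilon_n-e_n$ is $\mathcal F_{n-1}$-measurable. With overwhelming probability, (2.1) gives $(C^*\nu)_n=-\varphi_n^T\tilde\theta_{n-1}$. We also have
$$(C^*\psi^*)_n=\varphi_n+\hat O(n^{-1/2}),\qquad \tilde\theta_n-\tilde\theta_{n-1}=O_M(1/n).$$
Hence $C^*$ applied to $\nu_n+\psi_n^{*T}\tilde\theta_{n-1}$ is $\hat O(1/n)$. By the rule above, so is this process itself.

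Put $M_n=\sum_{k=1}^n\psi_k^*e_k$ and $Z_n=(R^*)^{-1}M_{n-1}/n$. By (5.2),
$$\nu_n=-\psi_n^{*T}Z_n+\rho_n,$$
where $\rho_n=\hat O(\log n/n)$ is $\mathcal F_{n-1}$-measurable. The series $\sum\rho_n^2$, $\sum\rho_n\psi_n^{*T}Z_n$ and $\sum\rho_ne_n$ therefore converge almost surely.

Next, let $U_n=O_M(1/n)$ be $\mathcal F_{n-1}$-measurable matrices with $U_{n+1}-U_n=O_M(n^{-3/2})$. By (5.7) and summation by parts, the series $\sum\operatorname{Tr}U_n(\psi_n^*\psi_n^{*T}-R^*)$ converges almost surely. Apply this to $U_n=Z_nZ_n^T$ and to $U_n=(R^*)^{-1}/n$. Since $e_n^2-\sigma^2$ is a martingale difference, we get almost surely
$$\sum_{n\le N}(\varepsilon_n^2-e_n^2)=\sum_{n\le N}\big(Z_n^TR^*Z_n-2Z_n^T\psi_n^*e_n\big)+O(1),$$
$$\sum_{n\le N}\frac1n\psi_n^{*T}(R^*)^{-1}\psi_n^*\,e_n^2=\sigma^2(p+q)\log N+O(1).$$
For $V_n=M_n^T(R^*)^{-1}M_n/n$ and $n\ge2$ we have the identity
$$V_n-V_{n-1}=-\frac n{n-1}Z_n^TR^*Z_n+2Z_n^T\psi_n^*e_n+\frac1n\psi_n^{*T}(R^*)^{-1}\psi_n^*\,e_n^2 .$$
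Summing it gives
$$\sum_{n\le N}(\varepsilon_n^2-e_n^2)=\sigma^2(p+q)\log N-V_N+O(1)\quad\text{a.s.}$$
By Doob's inequality, $\max\{V_N:2^k\le N<2^{k+1}\}=O_M(1)$. The Borel–Cantelli lemma gives $V_N=o(\log N)$ almost surely, and (5.3) follows. ∎

*Conclusion.* Without joint stability, the associated ODE does not decide whether the RPE method with resetting converges. A reset to the true parameter can sustain a burst, while a reset to $C=1$ cannot. One point is left open. Theorem 5.1 covers both forms of the gradient filter, but Theorem 3.1 is proved only for the scalar form. We do not know whether the vector form can burst when Condition 4.1 fails.

## 6 Appendix: Auxiliary results

The first lemma is the known principle that slow variation on average preserves stability, cf. [6, 16].

**Lemma 6.1** *Let $\mathcal A$ be a compact set of matrices with spectral radius below one. There are $k,K>0$ such that, for all $L$ and all $A_1,\dots,A_L\in\mathcal A$,*
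$$\|A_L\cdots A_1\|^2\le K\exp\Big(-kL+K\sum_{j<L}\|A_{j+1}-A_j\|\Big).$$

**Proof:** The function $V(A)=\sum_{j\ge0}(A^j)^TA^j$ is smooth on the open set of stable matrices. Hence it is Lipschitz on $\mathcal A$, and $I\le V\le k^{-1}I$ there for some $k>0$. It follows that
$$A^TV(A)A=V(A)-I\le(1-k)V(A),\qquad V(A')\le(1+K\|A'-A\|)V(A).$$
Apply these two inequalities alternately. ∎

**Lemma 6.2** *For both sets of data in Section 3, the linearization at $X^\circ$ of the field $f+\bar dg$ on $\{h=0\}$ has all its eigenvalues in the open left half-plane.*

**Proof:** Let $(U,V,S,T)$ be a tangent eigenvector with eigenvalue $\lambda$. Let $\alpha'$, $I_1$ and $I_2$ be the derivatives of $\alpha$, $\bar d\alpha$ and $\bar d\beta$ in its direction. At $X^\circ=(1,-2,s,t)$ we have $\bar d=3/4$, $\bar d\alpha=-2$ and $\bar d\beta=3/2$. The eigenvalue equations are therefore
$$\begin{aligned}
\lambda U&=-2U-V, &\qquad \lambda V&=-U-\tfrac12V+I_1-2I_2,\\
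\lambda S&=V-T-2S, &\qquad \lambda T&=-U-S-\tfrac12T+sI_1+tI_2 .
\end{aligned}$$
Put $Z=U+S$ and $\Lambda=\lambda(\lambda+\frac52)$. The left column gives $V=-(\lambda+2)U$ and $T=-(\lambda+2)Z$. In particular $(U,Z)\ne0$. The right column becomes
$$I_1-2I_2=-\Lambda U,\qquad sI_1+tI_2=-\Lambda Z. \tag{6.1}$$
Tangency to $\{\beta=2\}$ and the definition of $\alpha$ give
$$2U+P_{21}S+P_{22}T=0,\qquad \alpha'=-\tfrac83U+P_{11}S+P_{12}T. \tag{6.2}$$
Eliminating the derivative of $\bar d$ from $I_1$ and $I_2$ gives
$$I_1+\tfrac43I_2=\tfrac34\alpha'. \tag{6.3}$$

The first equation of (6.2) determines $(U,Z)$ up to a factor. The other entries of the table follow from (6.2) and (6.1).

| Case | $(U,Z)$ | $\alpha'$ | $I_1+\frac43I_2$ |
|---|---|---|---|
| (i) | $(\lambda+3,\ 5)$ | $-\lambda-\frac43$ | $\Lambda(7U+5Z)/3$ |
| (ii) | $(5\lambda+10,\ 6)$ | $-(65\lambda+100)/3$ | $\Lambda(5U+5Z)/3$ |

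Thus (6.3) reads, respectively,
$$28\lambda^3+254\lambda^2+469\lambda+12=0,\qquad 20\lambda^3+114\lambda^2+199\lambda+60=0.$$
All coefficients are positive, $254\cdot469>28\cdot12$, and $114\cdot199>20\cdot60$. The claim follows from the Routh–Hurwitz criterion. ∎

## References

[1] B.D.O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 21:247–258, 1985.

[2] C. Andrieu, É. Moulines, and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control and Optimization*, 44:283–312, 2005.

[3] K.J. Åström and T. Söderström. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Trans. Automat. Contr.*, 19:769–773, 1974.

[4] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[5] J.L. Cantor and D.F. Findley. Recursive estimation of possibly misspecified MA(1) models: Convergence of a general algorithm. In *Time Series and Related Topics*, IMS Lecture Notes–Monograph Series 52, pages 20–47, 2006.

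[6] C.A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electronics Letters*, 6:339–340, 1970.

[7] L. Gerencsér. Rate of convergence of recursive estimators. *SIAM J. Control and Optimization*, 30:1200–1227, 1992.

[8] L. Gerencsér. Strong approximation of the recursive prediction error estimator of the parameters of an ARMA process. *Systems & Control Letters*, 21:347–351, 1993.

[9] L. Gerencsér. A representation theorem for the error of recursive estimators. *SIAM J. Control and Optimization*, 44:2123–2188, 2006.

[10] L. Huang, H. Hjalmarsson, and L. Gerencsér. Adaptive input design for LTI systems. arXiv:1310.3973.

[11] T.L. Lai and C.Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10:154–166, 1982.

[12] T.L. Lai and Z. Ying. Recursive identification and adaptive prediction in linear stochastic systems. *SIAM J. Control and Optimization*, 29:1061–1090, 1991.

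[13] L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Trans. Automat. Contr.*, 22:551–575, 1977.

[14] L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[15] N. Shimkin and A. Feuer. On the necessity of "block invariance" for the convergence of adaptive pole-placement algorithm with persistently exciting input. *IEEE Trans. Automat. Contr.*, 33, 1988.

[16] V. Solo. On the stability of slowly time-varying linear systems. *Math. Control Signals Systems*, 7:331–350, 1994.

[17] V.B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. arXiv:0907.1020.

[18] V.I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.
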